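# NEARLY MIN-MAX OPTIMAL LINEAR PREDICTION IN ALMOST LINEAR TIME WITH REAL SIDE INFORMATION OF FIXED SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential prediction of a bounded individual sequence under square-error loss, when each sample comes with a bounded real regressor in $R^d$ having at most $q$ nonzero entries. For every fixed $q$ and $\epsilon>0$, we construct a randomized algorithm that uses $O(d^\epsilon)$ amortized real-arithmetic operations per sample. Its expected regret over $n$ samples is $O(d\ln n+d^{1+\epsilon})$ against all linear predictors whose norm is at most a given polynomial in $d$. The sequences are fixed in advance, and nothing is assumed about the pattern or the conditioning of the regressors. We then apply this result to sums of state-dependent linear predictors of fixed order, driven by any fixed number of side-information sequences. A lower bound shows that the resulting coefficient of $\ln n$ is min-max optimal.

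## 1. INTRODUCTION

This paper asks how much computation is needed to predict an arbitrary sequence $x^n=\{x[t]\}_{t=1}^n$, $|x[t]|\le A$, as well as the best predictor in a class that uses side information. Kozat and Singer [1] treat one side-information sequence with $K$ states and a linear predictor of order $m$ in each state. One least squares recursion per state gives regret of order $mKA^2\ln n$, and the work per sample does not grow with $K$.

With $p$ side-information sequences $s_i[t]\in\{1,\ldots,K\}$, the natural class consists of the predictors

$$\sum_{i=1}^p \vec w_{i,s_i[t]}^{\,T}\,\vec x[t-1],\qquad \vec x[t-1]=[x[t-1],\ldots,x[t-m]]^T. \tag{1}$$

The states now share parameters and cannot be treated separately. Regarding each tuple of states as one state keeps the work small, but raises the regret bound to order $K^p\ln n$. A joint least squares recursion has regret of order $K\ln n$, but uses order $K^2$ operations per sample. We show that small regret and small work can be had together.

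We first consider a much larger class. Before predicting $x[t]$, the algorithm sees a regressor $z[t]\in[-1,1]^d$ with at most $q$ nonzero entries, given as a list. We call such regressors $q$-sparse. Write

$$l(x^n,\hat x^n)=\sum_t(x[t]-\hat x[t])^2,\qquad l(x^n,u)=\sum_t(x[t]-u^Tz[t])^2 .$$

For an arbitrary fixed $b>0$, the regret of interest is

$$E\,l(x^n,\hat x^n)-\inf_{u\in R^d}\left\{l(x^n,u)+d^{-b}\|u\|^2\right\},$$

where the expectation is over the randomization of the algorithm. For fixed $q$, $b$ and $\epsilon$, we bound this regret by $dA^2\ln n+O(A^2d^{1+\epsilon})$, using $O(nd^\epsilon)$ operations in total.

We then return to (1), with $p$ and $m$ fixed. The regret becomes $m(p(K-1)+1)A^2\ln n+O(A^2K^{1+\epsilon})$, at $O(K^\epsilon)$ amortized operations per sample. No algorithm has a smaller coefficient of $\ln n$. Once $n/K$ exceeds a constant, the whole bound is within a factor $O(K^\epsilon)$ of the min-max regret.

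The results have the following restrictions. The regressors may not react to the random choices of the algorithm. An operation is an exact arithmetic operation, square root or comparison on reals, a table lookup, or a random draw. The constants grow very quickly with $q$ and $1/\epsilon$, so the results are asymptotic. Some penalty on $\|u\|$ is unavoidable for real regressors, even when $d=2$ [2].

Logarithmic regret at $O(d^2)$ operations per sample is due to Vovk [3] and to Azoury and Warmuth [4]. Gradient descent uses $O(q)$ operations, but its regret bound grows as $\|u\|\sqrt n$ [5]. Sketched second-order methods [6] exploit sparsity, with guarantees that depend on the spectrum left outside the sketch. Fast batch solvers exist for graph Laplacians [7], and fast sparsifiers for matrices with two nonzeros per row [8]. Slightly more general sparse systems are already as hard to solve as arbitrary ones [9]. Our algorithm avoids this obstacle because it never computes a weight vector $u$.

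Our method is a sequential form of backfitting [10] over a lattice of partitions, as in the analysis of orthogonal designs [11]. It adds slowly converging components to a coarser level, as in adaptive multigrid [12]. We also use the connection between small-set expansion and the number of large eigenvalues [13], cluster growing from random seeds [14], the determinant argument of online row sampling [15], the energy bound for LMS filters [16], and random projection of matrix products [17].

## 2. PREDICTORS WITH SPARSE REGRESSORS

We begin with a known horizon $n$. There is no loss in taking $q\ge2$.

**Theorem 1:** *Fix $q\ge2$ and $\epsilon,b>0$. There are a constant $c$ and a randomized sequential algorithm, given $A$, $d$ and $n$, that predicts in $[-A,A]$ and spends at most $c\,t\,n^\epsilon$ operations on the first $t\le n$ samples. For every fixed sequence of at most $n$ $q$-sparse regressors, with probability at least $1-1/n$,*

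$$\sum_t(x[t]-\hat x[t])^2\le \sum_t(x[t]-u^Tz[t])^2+n^{-b}\|u\|^2+cA^2d\,n^\epsilon$$

*holds simultaneously for all data with $|x[t]|\le A$ and all $u\in R^d$.*

Theorem 1 says that regret almost linear in $d$ is attainable in time almost linear in $n$, however ill-conditioned the regressors are. It rests on the following change of coordinates.

**Theorem 2:** *Fix $q\ge2$ and $\epsilon,b>0$, and let $n$ be sufficiently large. There is a randomized sequential procedure with the cost stated in Theorem 1 that operates as follows. On seeing $z[t]$, it either drops the sample or outputs a number $\mu_t$ and a vector $\phi_t$ with at most $n^\epsilon$ nonzero entries. It then receives a number $y_t$. For every fixed sequence of at most $n$ $q$-sparse regressors, with probability at least $1-1/n$:*

*(i) At most $dn^\epsilon$ samples are dropped, and $\sum_t\|\phi_t\|^2\le dn^\epsilon$.*

*(ii) For all $y$ and $u$, with $f_t=u^Tz[t]$, there are vectors $\theta,\xi$ such that $f_t=\mu_t+\phi_t^T\theta+\xi_t$ on all samples not dropped, and*

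$$\|\theta\|^2+n\|\xi\|^2\le n^\epsilon\left(\|f-y\|^2+n^{-b}\|u\|^2\right).$$

Thus a predictor has a short coefficient vector in the new coordinates whenever its outputs are close to $y$. We prove Theorem 2 in Sections 3 and 4. To use it, we let $y$ be our own predictions.

**Proof of Theorem 1:** For bounded $n$, predict zero. Otherwise apply Theorem 2 with $\epsilon/2$, and put $P=n^{\epsilon/2}$, $\eta=2P$ and $\theta_1=0$. On a dropped sample, predict zero and leave $\theta_t$ unchanged. On any other sample, let $\hat x[t]$ be $\mu_t+\phi_t^T\theta_t$ clipped to $[-A,A]$, and update

$$\theta_{t+1}=\theta_t-\eta e_t\phi_t,\qquad e_t=\hat x[t]-x[t].$$

In both cases supply $y_t=\hat x[t]$. The excess loss over $u$ is exactly

$$\sum_t2e_t(y_t-f_t)-\|f-y\|^2. \tag{2}$$

A dropped sample contributes at most $4A^2+(y_t-f_t)^2/4$ to the sum. For the other samples, removing the clipping can only increase $e_ty_t$. They therefore contribute at most $\sum 2e_t\phi_t^T(\theta_t-\theta)-\sum2e_t\xi_t$. Telescoping $\|\theta_t-\theta\|^2$ bounds the first of these sums by $\|\theta\|^2/\eta+4A^2\eta dP$. The second has magnitude at most $4A\sqrt n\|\xi\|\le4A^2\eta+n\|\xi\|^2/\eta$.

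By (ii), the multiples of $\|f-y\|^2$ in these bounds total at most $3/4$, and the last term of (2) absorbs them. What remains is at most $20A^2dP^2+n^{-b}\|u\|^2$. ∎

## 3. SEQUENTIAL PARTITIONING OF THE SAMPLES

Least squares is ill-conditioned when large contributions from different coordinates nearly cancel. In this section we sort the samples into groups in which such interactions are close to low rank on known blocks.

Throughout Sections 3 and 4, $\alpha>0$ is small in terms of $q$ and $\epsilon$, and $n$ is large in terms of $q$, $\alpha$ and $b$. Constants may depend on $q,\alpha,b$, except in exponents such as $n^{O(\alpha)}$, where they depend only on $q$. "With high probability" means with failure probability at most $\exp(-n^{c'})$ for a constant $c'>0$. Put $Q=2^q-1$, $\alpha_q=\alpha$, $\alpha_{j-1}=\alpha_j^7$, and

$$R_j=n^{\alpha_j},\qquad C_j=n^{\alpha_j^2},\qquad g_j=n^{\alpha_j^5},\qquad M_j=R_j^{16}.$$

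Write $f_t=\sum_{i=1}^q a_{t,i}u_{k_i(t)}$ with $|a_{t,i}|\le1$, padding with zero terms if necessary. The *$i$th vertex* of sample $t$ is $(i,k_i(t))$. Vertices will be split into copies, and each copy keeps its coefficient $u_k$. A *type* is a nonempty subset of $\{1,\ldots,q\}$.

Each sample is routed down a tree, whose nodes are created when first needed. A node has an integer parameter $D$ and a parameter $V_U$ for each type with $|U|\ge2$. We set $V_{\{i\}}=D$. The node splits each incoming vertex into copies, starting a new copy after every $D$ occurrences. These copies are the vertices from then on.

An *$\{i\}$-block* is the set of samples of the node with a given $i$th vertex. For $|U|\ge2$, each sample carries a $U$-label, and a *$U$-block* is the set of samples of the node with a given $U$-label. We maintain the following invariant.

$(*)$ *The node receives at most $dD$ samples. Every $I$-block has at most $V_I$ samples and lies in a single $U$-block whenever $I\subset U$.*

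At the root, $D=V_U=n$ and all labels are equal. A node with $D<M_q^3$ drops all its samples. Any other node applies the first applicable rule below. A child inherits all labels and parameters that are not mentioned.

1. If the sample is among the first $D/M_1$ samples of one of its vertices, it goes to a child in which $D$ is replaced by $\lceil D/R_1\rceil$.
2. If the sample is *caught* for some type $U$ by the test below, it goes to a child in which $V_U$ is replaced by $V_U/R_{|U|}$.
3. Otherwise the sample is *kept* and is processed as in Section 4. That procedure may declare it an *anchor* of some type $I$, which happens at most $O(V_I/M_1)$ times in each $I$-block. Anchors of singleton types go to the child of rule 1. Anchors of a larger type $U$ go to a child in which $V_U$ is replaced by $V_U/R_1$.

Each vertex of a kept sample occurs more than $D/M_1$ times. Hence, in a node that keeps any sample,

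$$V_I\ge D/M_1\ge M_q^2\quad\text{for every type }I. \tag{3}$$

We now describe the test for a type $U$ of size $j\ge2$, omitting the subscript $j$. Here the vertices of a sample are its $i$th vertices for $i\in U$. Put $\Delta=2qC$ and $\gamma=C/g^2$. Let $L$ be the largest integer with $D\Delta^L\le V_U/R$. The test is skipped if $L<1$. Otherwise $L\le\alpha_j^{-2}$, so

$$(\Delta/\gamma)^L=(2qg^2)^L\le C/2. \tag{4}$$

Each vertex $v$ has sets $N_0(v)=\{v\}$ and $N_1(v),\ldots,N_L(v)$, the latter initially empty. After it is tested, every sample of the node, however routed, is *marked* independently with probability $C/D$. A marked sample adds the old contents of $N_{\ell-1}(v')$ to $N_\ell(v)$, for all of its vertices $v,v'$ and all $1\le\ell\le L$.

Each vertex is placed in a seed set $Z_\ell$ independently with probability $\min(1,C\gamma^{1-\ell})$. The algorithm stores only the sets $N_{\ell'}(v)\cap Z_\ell$ for $\ell'\le\ell$, as lists to which new elements are appended.

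A sample is caught if, for some $\ell\ge1$, a seed $\zeta\in Z_\ell$ belongs to $N_\ell(v)$ for all of its vertices $v$. Choose one such pair $(\ell,\zeta)$. The child is indexed by $U$, $\ell$ and the positions of $\zeta$ in these $|U|$ lists. The seed $\zeta$ is appended to the $I$-label of the sample for every $I\subseteq U$ with $|I|\ge2$.

If a vertex ever occurs in more than $2C$ marked samples, or a list exceeds length $C^3$, the procedure aborts and drops all remaining samples.

**Theorem 3:** *Given the bound on anchors in rule 3, the invariant $(*)$ holds, the tree has constant depth and $n^{O(\alpha)}$ nodes, and routing costs $n^{O(\alpha)}$ operations per sample. With high probability there is no abort, and the following holds in every node.*

*Let $U=I\cup J$ have size $j\ge2$, and fix a $U$-block. For the $I$-blocks $B$ and $J$-blocks $B'$ inside it, let $H(B,B')$ be the number of kept samples in $B\cap B'$, divided by $\sqrt{V_IV_J}$. Then*

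$$\|(HH^T)^{k}\|_F^2\le34R_j^3,\qquad k=\lceil\alpha_j^{-5}\rceil+1. \tag{5}$$

Theorem 3 says that the interaction between two types has few large singular values in each block of their union.

**Proof of Theorem 3:** Along a path of nodes that receive samples, no $V_U$ falls below one, and $D$ is reduced only while $D\ge M_q^3$. Each step divides a parameter by at least $R_1/2$, so the depth is constant. Splitting adds at most $qd$ vertices at each node, so every node has $O(d)$ vertices. The child of rule 1 therefore receives $O(dD/M_1)\le dD/R_1$ samples. Similarly, the anchors of a larger type $U$ number at most $V_U/R_1$ per $U$-block.

Consider the test for $U$. A vertex shares marked samples with at most $\Delta$ vertices. Hence $|N_\ell(v)|\le\Delta^\ell$, and a given seed lies in at most $\Delta^\ell$ of the sets $N_\ell(\cdot)$. At most $D\Delta^L\le V_U/R$ samples are thus caught with a given $(\ell,\zeta)$. Within one child, any single vertex with index in $U$ determines $\zeta$, because the list positions are fixed. The blocks therefore remain nested, which proves $(*)$.

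A node has at most $LC^{3q}\le C^{4q}$ children under rule 2 for $U$. A path uses that rule for $U$ at most $1/\alpha_j$ times, and $C^{4q/\alpha_j}=n^{4q\alpha_j}$. There are thus $n^{O(\alpha)}$ nodes. The routing cost follows from the bound on list lengths.

Now condition on the samples entering a node. They are independent of the random choices made in that node. A vertex occurs in at most $C$ marked samples in expectation. Given marks that respect the bound $2C$, (4) bounds the expected length of each list by $C^3/2$. Chernoff bounds show that, with high probability, there is no abort.

Call a sample *close* if, on its arrival,

$$\Big|\bigcap_vN_\ell(v)\Big|\ge\gamma^{\ell-1}/2\quad\text{for some }1\le\ell\le L,$$

where $v$ runs over its vertices. The sets $N_\ell(v)$ do not depend on the seeds. A close sample therefore escapes the test with probability at most $e^{-C/2}$. With high probability, no kept sample is close.

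Say that a sample *lies in* a vertex set $W$ if all its vertices with index in $U$ belong to $W$. We claim that, with high probability, for every $W$,

$$|W|\le\frac{V_U}{DR^2}\quad\Longrightarrow\quad\text{at most }\frac{D|W|}{g}\text{ kept samples lie in }W. \tag{6}$$

By the choice of $L$, such a set has $|W|<\Delta^{L+1}/R$. It is empty if $L<1$. Otherwise (4) gives $|W|<\gamma^L$.

Take a marked sample that lies in $W$ and is not close. Let $\ell$ be the largest level at which one of its vertices $v'$ has $|N_\ell(v')\cap W|\ge\gamma^\ell$. Level zero qualifies, and $\ell<L$. Since the sample is not close, it has a vertex $v$ for which $N_{\ell+1}(v)$ misses at least $\gamma^\ell/(2q)$ elements of $N_\ell(v')\cap W$. Thus $|N_{\ell+1}(v)\cap W|$, which was below $\gamma^{\ell+1}$, grows by at least $\gamma^\ell/(2q)$. This happens at most $2q\gamma+1$ times for each $(v,\ell)$. The number of such samples is therefore at most

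$$L(2q\gamma+1)|W|\le C|W|/(2g).$$

Closeness is determined before a sample is marked. Hence the probability that more than $D|W|/g$ non-close samples lie in $W$, while this few are marked, is at most $\exp(-C|W|/(8g))$. There are at most $(qn)^{|W|}$ sets of each size, and a union bound proves (6).

We next deduce (5). Give each $I$-block volume $V_I$ and each $J$-block volume $V_J$, and put $\nu_0=V_U/R^3$. Take a family of $I$-blocks and a family of $J$-blocks with total volumes $\nu,\nu'\le\nu_0$. Let $W$ contain the vertices with index in $I$ of the kept samples in the first family, and those with index in $J$ of the kept samples in the second.

Each such vertex occurs more than $D/M_1$ times, always in the same block. So $|W|\le qM_1(\nu+\nu')/D$, and (6) applies. The number of kept samples common to the two families is at most

$$\min\{\nu,\ \nu',\ qM_1(\nu+\nu')/g\}\le\sqrt{2qM_1\nu\nu'/g}\le g^{-1/3}\sqrt{\nu\nu'}.$$

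A nonnegative unit vector with entries $v_1\ge v_2\ge\cdots$ is a combination of indicator vectors, with

$$\sum_i(v_i-v_{i+1})\sqrt i\le\sum_iv_i/\sqrt i\le\sqrt{1+\ln n}.$$

Consequently, every submatrix of $H$ whose rows and columns each have volume at most $\nu_0$ has norm at most $g^{-1/3}(1+\ln n)\le g^{-1/4}$.

For a nonnegative vector $v$ on the blocks of either type, define its mass as $\sum_B\sqrt{V_B}\,v_B$, where $V_B$ is the volume of $B$. Since no block exceeds its volume, $\|H\|\le1$, and neither $H$ nor $H^T$ increases mass.

Suppose $v$ has mass at most $a$. The blocks with $v_B>a\sqrt{V_B}/\nu_0$ have total volume at most $\nu_0$. The remaining entries have norm at most $a/\sqrt{\nu_0}$. Splitting both $v$ and $Hv$ in this way gives

$$\|Hv\|\le g^{-1/4}\|v\|+2a/\sqrt{\nu_0},$$

and the same holds for $H^T$.

Let $B$ be an $I$-block with $n_B$ kept samples, and let $1_B$ be its coordinate vector. Then $H^T1_B$ has norm at most one and mass $n_B/\sqrt{V_I}\le\sqrt{n_B}$. After $2k-1$ further steps,

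$$\|(HH^T)^k1_B\|\le n^{-1/2}+4\sqrt{n_B/\nu_0}.$$

Squaring and using $\sum_Bn_B\le V_U$ gives (5). A union bound over the nodes completes the proof. ∎

## 4. SEQUENTIAL BACKFITTING

We now process the kept samples of one node. They pass through a constant number of stages, each with its own data structures. An anchor leaves at the stage where it is declared. Vectors at a stage are indexed by the samples that reach it. Fix $u$ and $y$, and put

$$\Gamma=\|u\|+\|f-y\|,\qquad\lambda=n^{-b-6}.$$

A *signal of type $I$* has the form $h_t=a_t^T\theta_{B(t)}$, where $B(t)$ is the $I$-block of sample $t$. The *profile* $a_t\in R^{m_I}$ is known at time $t$. The coefficients $\theta_B$ appear only in the analysis. With $M=M_{|I|}$, we will always have

$$m_I\le M/\ln^2n,\qquad\|a_t\|\le n,\qquad\|\theta_B\|\le n^2\Gamma. \tag{7}$$

Our first operation is the *normalization* of such a signal. Put $\tau=M^2/V_I$, which is at most one by (3). Each block maintains two matrices $G$ and $G'$, both initially $\lambda^2\,\mathrm{Id}$.

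If $a_t^TG^{-1}a_t>\tau$, the sample is an anchor of type $I$. We add $\omega_ta_ta_t^T$ to $G$, where $\omega_t=\tau/(a_t^TG^{-1}a_t)<1$. This multiplies $\det G$ by $1+\tau$. A block therefore has at most $O(m_I\ln n)/\tau\le V_I/M$ anchors, as rule 3 requires.

For any other sample, the identity $a_t=GG^{-1}a_t$ expresses $a_t$ through the profiles of earlier anchors $e$, with coefficients

$$\psi_t(e)=\omega_ea_e^TG^{-1}a_t.$$

The remainder is $\lambda^2G^{-1}a_t$, of norm at most $\lambda$. Since $G$ only increases, $\omega_ea_e^TG^{-1}a_e\le\tau$, and Cauchy–Schwarz gives $|\psi_t(e)|\le\tau$.

If such a sample also has $a_t^TG'^{-1}a_t>1$, we call it a *delegate* and add $a_ta_t^T$ to $G'$. This at least doubles $\det G'$, so a block has $O(m_I\ln n)\le M$ delegates. After this update, every non-anchor profile is a combination of the profiles of the current delegates $e$, with coefficients $a_e^TG'^{-1}a_t$. This coefficient vector has norm at most one, and the remainder has norm at most $\lambda$.

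Let $\Phi$ have these coefficient vectors, divided by $\sqrt{V_I}$, as its rows. Let $\Psi$ have one row $\sqrt{V_I}\,\psi_t$ for each delegate $t$. We compute $\psi_t$ only for delegates. Both matrices are block diagonal, and

$$|\Psi(t,e)|\le\frac{M^2}{\sqrt{V_I}},\qquad\|\Phi(t,\cdot)\|\le\frac1{\sqrt{V_I}},\qquad\|\Psi\|\le M^2,\qquad\|\Phi\|\le1. \tag{8}$$

The last two bounds follow from the Frobenius norms of the blocks. On each non-anchor, $h$ and $\Phi\Psi h$ differ by at most $\lambda(1+\sqrt M)n^2\Gamma$. Hence, over the non-anchors,

$$\|h-\Phi\Psi h\|\le n^{-b-3}\Gamma. \tag{9}$$

Number the delegates of each block in order of creation and pad with zeros. Any vector $\Phi\theta$ is then a signal of type $I$ with profile dimension $O(m_I\ln n)$.

Our second operation finds the low-rank part of an interaction without looking ahead.

**Theorem 4:** *Let $I,J$ be types, neither containing the other, and put $j=|I\cup J|$ and $M=M_{j-1}$. Suppose that type $J$ and then type $I$ are normalized, and that (5) holds. Let $X$ be the diagonal block of $\Psi_I\Phi_J$ belonging to one $(I\cup J)$-block, with rows in order of creation.*

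*A random matrix $F$ with $\lceil R_j^{15}\rceil$ columns and $\|F\|\le\sqrt n$ can be computed row by row as the rows of $X$ arrive. The cost is $n^{O(\alpha)}$ per row and per nonzero entry of $X$. With high probability, for every $\theta$ there is a $\beta$ with*

$$\|X\theta-F\beta\|\le M^{-6Q-5}\|\theta\|,\qquad\|\beta\|\le\sqrt n\,M^2\|\theta\|.$$

The columns of $F$ are obtained by passing random signs through a cascade of LMS filters.

**Proof of Theorem 4:** Let $Y$ be the lower triangular part of $XX^T$ with its diagonal halved, so that $Y+Y^T=XX^T$. Put

$$\sigma=M^{-6Q-6},\qquad S=(\mathrm{Id}+\sigma^{-2}Y)^{-1},\qquad T=\mathrm{Id}-S=\sigma^{-2}YS.$$

If $X$ has rows $X_i^T$, then $e=Sv$ is computed sequentially by

$$e_i=\frac{v_i-\sigma^{-2}X_i^T\sum_{i'<i}e_{i'}X_{i'}}{1+\sigma^{-2}\|X_i\|^2/2}.$$

The running sum is stored, so each step touches only the nonzero entries of $X_i$. Moreover,

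$$e^Tv=\|e\|^2+\frac{\|X^Te\|^2}{2\sigma^2}.$$

In particular $e^Tv\ge\|e\|^2$, which gives $\|S\|\le1$ and $\|T\|\le1$. Taking $v=X\theta$ gives

$$\|e\|^2\le\|X^Te\|\,\|\theta\|-\frac{\|X^Te\|^2}{2\sigma^2}\le\sigma^2\|\theta\|^2.$$

Thus $\|SX\|\le\sigma$. With $k$ as in (5), it follows that $\|(\mathrm{Id}-T^{2k})X\|\le2k\sigma$.

By (8), an entry of $X$ belonging to blocks $B,B'$ has magnitude at most $M^2H(B,B')$. Each block contributes at most $M$ rows or columns. Entrywise, $|Y^k|\le(|X||X|^T)^k$. Since $Y$ and $S$ commute,

$$\|T^k\|_F\le\sigma^{-2k}\|Y^k\|_F\le\sigma^{-2k}M^{6k}\|(HH^T)^k\|_F\le R_j^2.$$

The last step uses (5) and $\sigma^{-2k}M^{6k}=n^{O(\alpha_j^2)}$.

Let $\Omega$ have $r=\lceil R_j^{15}\rceil$ columns and independent uniform entries $\pm r^{-1/2}$. Set

$$F=T^k\Omega,\qquad\beta=\Omega^TT^kX\theta.$$

The norm bounds follow from $\|\Omega\|\le\sqrt n$ and $\|X\|\le M^2$.

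For a fixed unit vector $v$ and $0<\delta<1$, the probability that $|\|\Omega^Tv\|^2-1|>\delta$ is at most $2e^{-r\delta^2/12}$ [18]. The matrix $X$ is determined by earlier stages and is independent of $\Omega$. By polarization, with high probability,

$$|v^T(\Omega\Omega^T-\mathrm{Id})v'|\le R_j^{-5}$$

for all right singular vectors $v$ and left singular vectors $v'$ in a fixed singular value decomposition of $T^k$. Consequently,

$$\|T^k(\Omega\Omega^T-\mathrm{Id})T^k\|_F\le R_j^{-5}\|T^k\|_F^2\le1/R_j.$$

Therefore $\|X\theta-F\beta\|\le(2k\sigma+M^2/R_j)\|\theta\|\le M^{-6Q-5}\|\theta\|$. ∎

**Proof of Theorem 2:** In each node we maintain an identity

$$f=\mu+\sum_Ih_I+\xi, \tag{10}$$

where $\mu_t$ is known at time $t$ and $h_I$ is a signal of type $I$. Initially $h_{\{i\}}$ has entries $a_{t,i}u_{k_i(t)}$, and all other terms on the right vanish.

Order the $Q$ types by nondecreasing size. A *sweep* performs the following three operations for each type $I$ in this order.

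1. Normalize every later type $J$, and replace $h_J$ by $\Phi_J\theta_J$, where $\theta_J=\Psi_Jh_J$. Then normalize $I$, and replace $h_I$ by $\Phi_I\Psi_Ih_I$. Add the differences (9) to $\xi$.

2. For every later $J$, write $\Psi_I\Phi_J\theta_J=F_J\beta_J+E_J$. If $I\subset J$, take $F_J=\Psi_I\Phi_J$, $\beta_J=\theta_J$ and $E_J=0$. Otherwise apply Theorem 4 in every $(I\cup J)$-block.

3. Since (10) holds at the anchors just declared for $I$,
$$\Psi_Ih_I=\Psi_I(y-\mu)-\sum_{J\text{ later}}F_J\beta_J+\theta_I,$$
where
$$\theta_I=\Psi_I\Big(f-y-\xi-\sum_{J\text{ earlier}}h_J\Big)-\sum_{J\text{ later}}E_J. \tag{11}$$
Add $\Phi_I\Psi_I(y-\mu)$ to $\mu$. Add $-\Phi_IF_J\beta_J$ to $h_{I\cup J}$, by appending the rows of $-\Phi_IF_J$ to its profile. Take $\Phi_I\theta_I$ as the new $h_I$.

These operations preserve (10), and each type $I\cup J$ is later than $I$. They are sequential, because a delegate uses only earlier anchors, whose values $y_e$ are known. No profile or routing decision depends on $y$ or $u$. We perform $\lceil(b+3)/\alpha_1\rceil$ sweeps and then normalize all types once more.

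We first bound the dimensions. A normalization multiplies $m_U$ by $O(\ln n)$. In one step, the case $J=U$ at most doubles $m_U$, and the other cases add at most $Q\lceil R_{|U|}^{15}\rceil$. The number of steps is constant, so

$$m_U\le R_{|U|}^{15}(\ln n)^{O(1)}.$$

This is the first bound in (7). The second holds because every profile has norm at most $1+Q\sqrt n$.

We next show that each sweep shrinks the signals, verifying the third bound in (7) as part of the induction. As long as that bound holds, (9) gives $\|\xi\|\le n^{-b-2}\Gamma$. Put $\kappa_I=M_{|I|}^3$ and

$$\Theta_s=\max\left\{\|f-y\|+n^{-b-2}\Gamma,\ \ \sqrt n\,\|u\|R_1^{-s}\right\}.$$

We claim that after $s$ sweeps,

$$\|h_I\|\le\kappa_I^Q\Theta_s\quad\text{for all }I. \tag{12}$$

This holds for $s=0$. Assume it for $s$, and write $\Theta=\Theta_s$ and $\Theta'=\Theta_{s+1}\ge\Theta/R_1$. We show that after $i$ steps of the next sweep,

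$$\|h_J\|\le\begin{cases}\kappa_J^{\,i}\,\Theta'&\text{for the first }i\text{ types},\\[2pt] \kappa_J^{\,Q+i}\,\Theta&\text{for the others}.\end{cases}$$

Let step $i+1$ treat type $I$. For a later $J$, (8) gives $\|\theta_J\|\le M_{|J|}^{6Q+2}\Theta$. Either $E_J=0$, or $|J|<|I\cup J|$ and Theorem 4 applies. In both cases $\|E_J\|\le\Theta/R_1\le\Theta'$.

After normalization, $\|h_J\|\le2\kappa_J^{Q+i}\Theta$. The term moved to $U=I\cup J$ is $-\Phi_I(\Psi_Ih_J-E_J)$, whose norm is at most $3M_{|U|}^2\kappa_U^{Q+i}\Theta$. Each later type $U$ therefore ends the step with norm at most

$$(2+3QM_{|U|}^2)\,\kappa_U^{Q+i}\Theta\le\kappa_U^{Q+i+1}\Theta.$$

For $I$ itself, (11) and $\|f-y\|+\|\xi\|\le\Theta'$ give

$$\|\Phi_I\theta_I\|\le\|\theta_I\|\le M_{|I|}^2(1+Q\kappa_I^i)\Theta'+Q\Theta'\le\kappa_I^{i+1}\Theta'.$$

Earlier types are only restricted to fewer samples, so their bounds persist. Every coefficient vector created in the step has norm at most $\sqrt n\,M_q^{6Q+4}\Theta$, and $\Theta\le\sqrt n\,\Gamma$. This gives the third bound in (7) and completes the induction for (12).

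After the last sweep, $\Theta_s=\|f-y\|+n^{-b-2}\Gamma$. The final normalization turns (10) into

$$f=\mu+\sum_I\Phi_I\theta_I+\xi,\qquad\|\theta_I\|\le M_q^{3Q+2}\Theta_s.$$

For a sample that passes all stages, output $\mu_t$, and let $\phi_t$ be the concatenation of its rows of the matrices $\Phi_I$. Different nodes use disjoint coordinates. Summing the bounds on $\theta_I$ and $\xi$ over the $n^{O(\alpha)}$ nodes proves (ii).

By (3) and (8), $\|\phi_t\|^2\le QM_1/D$. A node therefore contributes at most $QM_1d$ to $\sum_t\|\phi_t\|^2$. A node that drops its samples has at most $M_q^3d$ of them. This proves (i).

Finally, a sample visits a constant number of stages, all of dimension $n^{O(\alpha)}$. Creating a delegate costs $n^{O(\alpha)}$ operations, plus $n^{O(\alpha)}$ for each earlier anchor in its block. This includes its rows of $X$ and $F$. An anchor is charged for at most $M_q$ delegates. The first $t$ samples thus cost $t\,n^{O(\alpha)}$ operations. Taking $\alpha$ small enough completes the proof. ∎

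## 5. LINEAR PREDICTORS WITH SEVERAL SIDE-INFORMATION SEQUENCES

We first remove the need to know $n$. Once $n$ is a large power of $d$, we can afford occasional exact least squares computations, whose number is controlled by a determinant as in [19].

**Theorem 5:** *Fix $q\ge2$ and $\epsilon,b>0$. There are a constant $c$ and a randomized sequential algorithm, given only $A$ and $d\ge2$, that spends at most $c\,n\,d^\epsilon$ operations on the first $n$ samples, for every $n$. For all fixed data with $|x[t]|\le A$ and fixed $q$-sparse regressors spanning a space of dimension $\rho$,*

$$E\,l(x^n,\hat x^n)\le\inf_u\left\{l(x^n,u)+d^{-b}\|u\|^2\right\}+\rho A^2\ln n+cA^2d^{1+\epsilon}.$$

Theorem 5 says that the saving in computation costs only an additive term that does not depend on $n$.

**Proof of Theorem 5:** Put $n_0=d^{30}$ and $\delta=d^{-b}/2$. On the first $n_0$ samples use Theorem 1 with $\epsilon/30$ and $b+1$. The expected excess loss over $u$ is at most $\delta\|u\|^2+O(A^2d^{1+\epsilon})$, since failure contributes at most $4A^2$.

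For later samples define

$$G_t=\delta\,\mathrm{Id}+\sum_{n_0<i\le t}z[i]z[i]^T,\qquad r_t=\sum_{n_0<i\le t}x[i]z[i].$$

By [3], [4], the predictions $v_t=z[t]^TG_t^{-1}r_{t-1}$ have excess loss over $u$ at most

$$\delta\|u\|^2+A^2\ln\det(G_n/\delta)\le\delta\|u\|^2+\rho A^2\ln(1+qn/\delta).$$

It suffices to imitate these predictions at an expected extra loss of $O(A^2)$.

At each *refresh* time $t_0$, beginning with $n_0$, compute $H=G_{t_0}^{-1}$ and $w=Hr_{t_0}$. Let $t_0$ be the last refresh before $t$. If $t-t_0>t_0^{1/6}$ or $z[t]^THz[t]>t_0^{-5/6}$, output $v_t$ exactly and refresh at time $t$.

Otherwise put $e_i=x[i]-w^Tz[i]$ for $t_0<i<t$, and $e_t=-w^Tz[t]$. Then

$$v_t=w^Tz[t]+\sum_{t_0<i\le t}e_i\,z[t]^TG_t^{-1}z[i].$$

Draw $i$ uniformly from $t_0<i\le t$, and in $O(q^2)$ operations output

$$\hat x[t]=w^Tz[t]+(t-t_0)\,e_i\,z[t]^THz[i].$$

Since $r_{t_0}^THr_{t_0}\le A^2t_0$, we have $|w^Tz[i]|\le At_0^{1/12}$ and $|e_i|\le2At_0^{1/12}$. Also $G_t\preceq(1+t_0^{-2/3})G_{t_0}$, so $0\preceq H-G_t^{-1}\preceq t_0^{-2/3}H$. Hence

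$$|\hat x[t]-v_t|\le4At_0^{-7/12},\qquad|E\hat x[t]-v_t|\le2At_0^{-5/4},\qquad|x[t]-v_t|\le4At_0^{1/12}.$$

The expected extra loss at time $t$ is at most $32A^2t_0^{-7/6}$. This is summable because $t_0\ge t/2$.

The first refresh condition occurs $O(n^{5/6})$ times. When the second occurs, $G_{t-1}\preceq2G_{t_0}$, so the determinant grows by a factor of at least $1+n^{-5/6}/2$. This happens $O(dn^{5/6}\ln n)$ times. Each refresh costs $O(d^3)$ operations, and $d^4n^{5/6}\ln n=O(n)$ for $n\ge n_0$. ∎

We now turn to the predictors (1), with $x[t]=0$ for $t\le0$. Let $w$ collect all the weights, and let $l(x^n,w\,|\,s^n)$ be their total loss. Put $K'=p(K-1)+1$ and

$$\mathcal R(x^n,s^n)=E\,l(x^n,\hat x^n)-\inf_w\left\{l(x^n,w\,|\,s^n)+A^2K^{-b}\|w\|^2\right\}.$$

Sums of state-constant predictors are covered by taking $m=1$ and replacing $\vec x[t-1]$ by the number $A$.

**Theorem 6:** *Fix $p$, $m$ and $\epsilon,b>0$. There is a constant $c$ such that, for every $K\ge2$, a randomized sequential algorithm spends at most $c\,nK^\epsilon$ operations on the first $n$ samples and satisfies*

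$$\mathcal R(x^n,s^n)\le mK'A^2\ln n+cA^2K^{1+\epsilon}$$

*for all $n$, all fixed data with $|x[t]|\le A$, and all fixed side-information sequences.*

Theorem 6 charges $A^2\ln n$ for each of the $mK'$ degrees of freedom of the class.

**Proof of Theorem 6:** Let $z[t]\in R^{pmK}$ contain $\vec x[t-1]/A$ in each of the $p$ positions $(i,s_i[t])$, and zeros elsewhere. Put $u=Aw$. The regressors are $pm$-sparse. The sum of the $K$ subvectors belonging to sequence $i$ is the same for every $i$. Thus $\rho\le pmK-(p-1)m=mK'$, and Theorem 5 applies. ∎

The corresponding lower bound is essentially the one stated in [1] for $K'$ states. We include a proof, using the van Trees inequality [20] as in [21], to make the dependence on $K$ explicit.

**Theorem 7:** *For every $m$ and $0<\epsilon<1$ there is a constant $G$ such that, for all $p,K,n$ and $b>0$, every sequential algorithm, randomized or not, satisfies*

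$$\sup_{x^n,s^n}\mathcal R(x^n,s^n)\ge(1-\epsilon)\,mK'A^2\left(\ln(n/K')-G\right).$$

Theorem 7 shows that unlimited computation cannot improve the coefficient of $\ln n$ in Theorem 6.

**Proof of Theorem 7:** By convexity we may assume that the algorithm is deterministic. Cycle through the $K'$ tuples of states in which at most one entry differs from 1. The total weight vectors $\omega_1,\ldots,\omega_{K'}$ of these tuples can be prescribed freely. If each has norm at most one, they are realized by weights with $\|w\|^2\le4K'$.

Fix a small $a>0$. Draw all coordinates of the $\omega_i$ independently from a smooth density on $[-a/m,a/m]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Generate $x[t]=\pm A$ with conditional mean $\omega_i^T\vec x[t-1]$, where $i$ indexes the current tuple. The expected excess loss over the true weights at time $t$ is

$$E(\hat x[t]-\omega_i^T\vec x[t-1])^2.$$

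Let $t>m$. Given the weights and $x^{t-m-1}$, the vector $\vec x[t-1]$ equals each $v\in\{\pm A\}^m$ with probability at least $((1-a)/2)^m$. For fixed $v$, the prediction is an estimator of $\omega_i^Tv$ from $x^{t-m-1}$. By the van Trees inequality in direction $v$, its mean square error is at least

$$\frac{\|v\|^4}{v^T(\mathcal I+I_0\,\mathrm{Id})v}.$$

Here $\mathcal I$ is the prior average of the Fisher information about $\omega_i$ in $x^{t-m-1}$. Each of the at most $t/K'$ earlier visits to tuple $i$ adds at most $m/(1-a^2)$ to its trace. Averaging over $v$ with Jensen's inequality bounds the excess loss below by

$$(1-a)^m(1-a^2)\,\frac{mA^2}{t/K'+I_0}.$$

For state-constant predictors the same bound follows with the single value $v=A$. Choose $a$ so that $(1-a)^m(1-a^2)\ge1-\epsilon$, and sum over $t$. The penalty is at most $4A^2K'$ and is absorbed into $G$. The supremum over sequences is at least this average. ∎
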